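# Sharp Finite-Sample Cramér–Rao-Type Bounds for Laplacian Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The oracle Cramér–Rao bound (CRB) of Halihal, Routtenberg, and Poor limits the accuracy of unbiased estimators of a sparse Laplacian matrix. We strengthen it for the Laplacian-constrained Gaussian Markov random field and prove that the stronger bound is nearly attained. The new bound has a closed form and is strictly larger than the oracle CRB for every connected graph and every sample size $N$. The minimum variance unbiased estimator on a given graph attains it, in the positive semi-definite order, up to a relative error $O(v^2/N^2)$ once $N\gtrsim v\log M$. Here $M$ is the number of nodes and $v\le M/2$ is an explicit graph parameter. For bounded degrees and comparable weights, the relative error is $O(N^{-2})$ with no dependence on $M$ at all. We also determine the number of samples needed for a finite-variance unbiased estimator, exactly for chordal graphs and within a factor of two, plus four samples, for all graphs. Nine samples suffice for any known planar graph. When only the number of edges $s$ is known, the new bound remains tight to second order in $1/N$, but no unbiased estimator exists for $N\le\min\{M-2,s-M\}$.

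**Index Terms**—Laplacian matrix estimation, Cramér–Rao bound, Barankin bound, Gaussian Markov random fields, sparsity constraints.

## I. Introduction

The Laplacian matrix records the edges of a network and their weights, and many graph signal processing methods take it as input. A standard model for learning it from data is the Laplacian-constrained Gaussian Markov random field (LGMRF), in which the Laplacian is the precision matrix of the signals.

As an example, consider a sensor grid with known wiring and unknown link strengths. The number of nodes $M$ may far exceed the number of snapshots $N$. Classical efficiency theory lets $N$ grow with $M$ fixed. It therefore does not tell us whether the CRB is a realistic benchmark for such a grid, or even whether an unbiased estimator exists.

Estimators for the LGMRF include the constrained maximum likelihood estimator (CMLE) [2], its penalized versions [3], and methods based on effective resistances [4]. Minimax rates and high-dimensional consistency are studied in [3], [5]. For ordinary Gaussian graphical models, Wiesel, Eldar, and Hero [6] found the minimum variance unbiased estimator (MVUE) when the graph is chordal. For general graphs, the existence of the maximum likelihood estimator has been related to degeneracy [7] and rigidity [8].

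Performance bounds for Laplacian estimation were derived by Halihal, Routtenberg, and Poor [1]. Their Theorems 1 and 2 give the CRB for complete graphs and the oracle CRB, $B_1$, for sparse graphs, following [9]. Tightness is examined there by simulation. The recent CRB for arbitrary constraint sets [10] also reduces to $B_1$ in this setting. The general bounds of Bhattacharyya [11] and Barankin [12] can be larger, and the latter has been analyzed for sparse linear models [13]. To our knowledge, neither a tighter closed-form bound nor a finite-sample attainability result is available for the LGMRF on general graphs.

In this paper, we provide both. Let $B_\star$ be the smallest covariance of an unbiased estimator on a given graph. We derive an explicit matrix $B_+$ and prove
$$B_1\prec B_+\preceq B_\star\preceq B_++C_0\frac{v^2}{N^2}B_1,\tag{1}$$
where $C_0$ is a universal constant. The lower bound holds for every $N$ (Theorem 1), and the upper bound holds for $N\ge C_0v\log M$. A second version replaces $v$ by a parameter $\kappa$ and has no logarithm (Theorem 3). We also give necessary and sufficient conditions, matching up to a constant factor, for $B_\star$ to be finite (Theorem 2), and we treat the case of unknown support (Theorem 4).

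The lower bound follows Bhattacharyya's method. The main work is the upper bound. It starts from a device of Malliavin calculus, which writes a score as the conditional expectation of a divergence. This device yields Fisher information limit theorems in fixed dimension [14], [15], whereas we need estimates that are uniform in the dimension. For Gaussian mixtures, a Fisher matrix bound with logarithmic dimension dependence appears in [16].

In practical terms, for tori and hypercubes of degree $\Delta$, the worst-case relative gap between $B_\star$ and the oracle CRB has order exactly $\Delta/N$ once $N\gtrsim\Delta$, whatever the size of the graph. Our results concern the LGMRF only. Some restriction is necessary, since in the linear power-flow model of [1], weighted least squares on the true support attains $B_1$.

*Notations and Organization:* We write $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\circ$ and $\dagger$ denote the entrywise product and the pseudo-inverse, $\mathrm{sym}(A)=(A+A^T)/2$, and $\mathbf e_i$ is a standard basis vector. The letter $C$ denotes a universal constant that may change between occurrences. Section II contains the bounds and their proofs. Section III discusses order relations and special cases, Section IV gives applications, and Section V concludes.

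## II. Bounds for Laplacian Matrix Estimation

We describe the model in Subsection II-A and whiten it in Subsection II-B. Subsections II-C to II-E treat a given graph, and Subsection II-F treats an unknown support.

### A. Problem Formulation

Let $\mathcal G$ be a connected simple graph with $M\ge2$ nodes and edge set $\mathcal E$. Put $s=|\mathcal E|$ and $m=M-1$. Let $\Delta$ be the maximum degree and $\omega$ the size of the largest clique. Let $d$ be the degeneracy, that is, the largest minimum degree of a subgraph. For $e=\{i,j\}$, let $b_e=\mathbf e_i-\mathbf e_j$, and set
$$L=L(w)=\sum_{e\in\mathcal E}w_eb_eb_e^T .$$
In the notation of [1], $w=-U_\alpha^T\alpha$. Let $\mathcal K\subset\mathbb R^s$ be the open convex cone on which $L(w)$ is positive definite on $\mathbf 1^\perp$. It contains every nonnegative $w$ whose support connects all the nodes.

We observe $X\in\mathbb R^{M\times N}$ with independent $\mathcal N(0,L^\dagger)$ columns, and denote its rows by $x_i\in\mathbb R^N$. Its density on $\{\mathbf 1^TX=0\}$ is proportional to
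$$\exp(-w^TT/2),\qquad T_{\{i,j\}}=\|x_i-x_j\|^2 .$$
An estimator $\hat w$ is *unbiased on $\mathcal G$* if it is integrable with mean $w$ for every $w>0$.

Define $s\times s$ matrices, indexed by edges, by
$$Y_{ee'}=b_e^TL^\dagger b_{e'},\qquad H=Y\circ Y,$$
$$[K_e]_{e'e''}=Y_{ee'}Y_{e'e''}Y_{e''e},\qquad Q_{ee'}=\mathrm{Tr}(H^{-1}K_eH^{-1}K_{e'}).$$
The entry $R_e=Y_{ee}$ is the effective resistance of $e$. The Fisher information is $\mathrm{Cov}(T)/4=NH/2$, so the oracle CRB of [1] is
$$B_1=\frac2N H^{-1}.$$
Our two graph parameters are
$$v=\lambda_{\max}\big((H^{-1}\circ Y)Y\big),\qquad \kappa=2\max_{e=\{i,j\}\in\mathcal E}\frac{L_{ii}L_{jj}R_e}{w_e},$$
where $\kappa$ is defined for $w>0$.

The following identity is of Stein–Hudson type [17], [6]. We prove it without assuming that $T$ has a density.

**Lemma 1.** *Let $\hat\theta$ be integrable with mean $c^Tw$ for all $w>0$. Then, for every $w\in\mathcal K$,*
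$$\mathbb E_w[(\hat\theta-c^Tw)f(T)]=-2\,\mathbb E_w[c^T\nabla f(T)]\tag{2}$$
*whenever $f$ is smooth near the range of $T$, and $f(T)$ and $\nabla f(T)$ are polynomially bounded in $X$.*

*Proof.* Given $w\in\mathcal K$, choose $w'>0$ with $L(w')\preceq L(w)/2$. Integrability under $w'$ shows that $\hat\theta e^{t\|X\|^2}$ is integrable under $w$ for some $t>0$. Hence both sides of
$$\int\hat\theta\, e^{-w^TT/2}\,dX=c^Tw\int e^{-w^TT/2}\,dX$$
are holomorphic on $\mathcal K+\mathrm i\mathbb R^s$. They agree for real $w>0$, so they agree throughout. Evaluating at $w-2\mathrm i\xi$ gives (2) for $f=e^{\mathrm i\xi^TT}$. Fourier inversion extends it to smooth compactly supported $f$. Truncation and dominated convergence give the general case. ∎

The statistic $T$ is sufficient, and (2) determines $\mathbb E[\hat\theta\mid T]$. Thus, if any unbiased $\hat w$ exists, then $\hat w_\star=\mathbb E[\hat w\mid T]$ is the MVUE by the Rao–Blackwell theorem. Its covariance $B_\star$ is the Barankin bound on $\mathcal G$.

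### B. Whitening Reparametrization

Fix $w\in\mathcal K$ and $O\in\mathbb R^{M\times m}$ with $OO^T=L^\dagger$. Then $X=OZ$, where $Z\in\mathbb R^{m\times N}$ is standard Gaussian. Put
$$g_e=O^Tb_e,\qquad \mathcal L=\mathrm{span}\{g_eg_e^T:e\in\mathcal E\},\qquad S=\frac1NZZ^T-I .$$
The matrices $g_eg_e^T$ are linearly independent, their Gram matrix is $H$, and $\sum_ew_eg_eg_e^T=I$. Let $P$ be the orthogonal projection from all $m\times m$ matrices onto $\mathcal L$, and let $E_1,\dots,E_s$ be an orthonormal basis of $\mathcal L$. Then
$$V:=\sum_aE_a^2=\sum_{e,e'}[H^{-1}]_{ee'}\,g_eg_e^Tg_{e'}g_{e'}^T,\qquad \lambda_{\max}(V)=v.\tag{3}$$

For $c\in\mathbb R^s$, let $A\in\mathcal L$ be the solution of $g_e^TAg_e=c_e$, $e\in\mathcal E$. Define
$$K_{ab}=\mathrm{Tr}(AE_aE_b),\qquad \hat K=\sum_{a,b}K_{ab}E_aE_b .$$
Since $A=\sum_e[H^{-1}c]_eg_eg_e^T$, a change of basis gives
$$\|A\|^2=c^TH^{-1}c,\qquad \|K\|^2=c^TH^{-1}QH^{-1}c.\tag{4}$$
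Bessel's inequality gives $\|K\|^2\le\sum_b\|AE_b\|^2$. Applying the Cauchy–Schwarz inequality to $\|\hat K\|^2=\sum K_{ab}\langle\hat KE_b,E_a\rangle$ as well, we obtain
$$\|K\|^2\le v\|A\|^2,\qquad \|\hat K\|^2\le v\|K\|^2.\tag{5}$$

The relation $T_e=Ng_e^T(I+PS)g_e$ is an affine bijection between $T$ and $PS$. With $\epsilon=\hat\theta-c^Tw$, identity (2) becomes
$$\mathbb E[\epsilon f(PS)]=-\frac2N\,\mathbb E\langle\nabla f(PS),A\rangle.\tag{6}$$

**Lemma 2.** *We have $1\le s/m\le v\le M/2$ and $d<2v$. If $w>0$, then $\max\{v,\Delta\}\le\kappa$.*

*Proof.* Take a subgraph with $n'$ nodes and $s'$ edges. Choose the basis so that its first $s'$ elements span the corresponding matrices $g_eg_e^T$. The trace of $V$ on the span of these $g_e$ is at least $s'$, so $s'\le v(n'-1)$. This gives $s/m\le v$ and $d<2v$. Completing the $E_a$ to a basis of all symmetric matrices gives $V\preceq\frac{m+1}2I$.

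For $w>0$ we have $L\preceq2\,\mathrm{diag}(L_{ii})$. Hence, for $b\perp\mathbf 1$,
$$b^TL^\dagger b=\max_y\,(2b^Ty-y^TLy)\ge\frac12\sum_i\frac{b_i^2}{L_{ii}}.\tag{7}$$
In particular, $R_{\{i,j\}}\ge1/(2L_{jj})$. Taking the lightest edge at a node $i$ of degree $\Delta$ gives $\kappa\ge\Delta$. Applying (7) to columns and then to rows, and dropping the diagonal terms, gives
$$y^THy=\|O^TL(y)O\|^2\ge\frac12\sum_{e=\{i,j\}}\frac{y_e^2}{L_{ii}L_{jj}} .$$
Thus $H^{-1}\preceq2\,\mathrm{diag}(L_{ii}L_{jj})$, and (3) yields
$$V\preceq2\sum_{e=\{i,j\}}L_{ii}L_{jj}R_e\,g_eg_e^T\preceq\kappa I.\tag{8}$$
∎

**Lemma 3.** *Let $F_\mu$ be orthonormal symmetric matrices and $S_\mu=\langle F_\mu,S\rangle$. For symmetric $\Phi$, put $q=\sum\Phi_{\mu\nu}S_\mu S_\nu$ and $\hat\Phi=\sum\Phi_{\mu\nu}F_\mu F_\nu$. Then $\mathbb E[S_\mu S_\nu]=2\delta_{\mu\nu}/N$ and, for some $|\vartheta|\le1$,*
$$\mathrm{Cov}(q,S_\mu)=\frac8{N^2}\langle\hat\Phi,F_\mu\rangle,\qquad \mathrm{Var}(q)=\frac8{N^3}\Big[(N+2\vartheta)\|\Phi\|^2+4\|\hat\Phi\|^2\Big].$$

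*Proof.* The cumulant generating function of $\langle F,S\rangle$ is $-\frac N2\log\det(I-2F/N)-\mathrm{Tr}F$. The joint cumulants of orders two, three, and four are therefore
$$\tfrac2N\mathrm{Tr}(F_1F_2),\qquad \tfrac8{N^2}\mathrm{Tr}(F_1F_2F_3),$$
$$\tfrac{16}{N^3}\mathrm{Tr}(F_1F_2F_3F_4+F_1F_2F_4F_3+F_1F_3F_2F_4).$$
This gives the covariances. In $\mathrm{Var}(q)$, the second cumulants contribute $8\|\Phi\|^2/N^2$. Summed against $\Phi\otimes\Phi$, the first two fourth-order traces each give $\|\hat\Phi\|^2$. The third gives $\sum\mathcal T_{ijkl}\mathcal T_{jkli}$, where $\mathcal T_{ijkl}=\sum\Phi_{\mu\nu}[F_\mu]_{ij}[F_\nu]_{kl}$. Its absolute value is at most $\|\mathcal T\|^2=\|\Phi\|^2$. ∎

### C. Improved Bound for a Given Graph

**Theorem 1 (Second-Order Oracle Bound).** *For every $N\ge1$ and $w\in\mathcal K$, every estimator that is unbiased on $\mathcal G$ satisfies*
$$\mathbb E[(\hat w-w)(\hat w-w)^T]\succeq B_+:=\frac2NH^{-1}+\frac{8\,H^{-1}QH^{-1}}{N(N+2+4v)}.\tag{9}$$
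*Moreover, $0\prec Q\preceq vH$, and hence $B_+\succ B_1$.*

*Proof.* Fix $c\ne0$. Since $A,I\in\mathcal L$ and $\mathrm{Tr}(A\cdot A\cdot I)>0$, we have $K\neq0$. With (4) and (5), this proves $0\prec Q\preceq vH$.

Let $\epsilon$ be the error of an unbiased estimator of $c^Tw$. We may assume that it has finite variance. Put
$$S_a=\langle E_a,S\rangle,\qquad q=\mathrm{Tr}(A(PS)^2)=\sum K_{ab}S_aS_b,$$
and let $\mathcal H=\mathrm{span}\{1,S_1,\dots,S_s,q\}\subset L^2$. By Lemma 3,
$$q^\perp=q-\mathbb Eq-\frac4N\langle\hat K,PS\rangle$$
is orthogonal to $1$ and to all $S_a$, and
$$\mathrm{Var}(q^\perp)=\frac8{N^3}\Big[(N+2\vartheta)\|K\|^2+4\|\hat K-P\hat K\|^2\Big]=:\frac{8\rho\|K\|^2}{N^3}.$$
By (5), $N-2\le\rho\le N+2+4v$.

Identity (6) gives $\mathbb E\epsilon=0$, $\mathbb E[\epsilon S_a]=-2\langle A,E_a\rangle/N$, and $\mathbb E[\epsilon q]=0$. Since $\langle\hat K,A\rangle=\|K\|^2$, it follows that $\mathbb E[\epsilon q^\perp]=8\|K\|^2/N^2$. In particular, $\rho>0$. Projecting $\epsilon$ onto $\mathcal H$ now gives
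$$\mathbb E\epsilon^2=\frac2N\|A\|^2+\frac{8\|K\|^2}{N\rho}+\mathrm{dist}^2(\epsilon,\mathcal H).$$
Together with (4) and the upper bound on $\rho$, this proves (9). ∎

For $N\ge4$, the lower bound on $\rho$ and (5) also give
$$0\le\mathbb E\epsilon^2-c^TB_+c\le\mathrm{dist}^2(\epsilon,\mathcal H)+\frac{128v^2}{N^3}\|A\|^2.\tag{10}$$

### D. Existence of Unbiased Estimators

The CRB is finite for every $N\ge1$. The next theorem shows when there is an estimator to which it applies.

**Theorem 2 (Sample Threshold).**

*(a) If $N\ge d+2$, the estimator (12) below is unbiased on $\mathcal G$. If $N\ge d+4$, its covariance is finite at every $w\in\mathcal K$.*

*(b) If $N\le d/2$, no estimator is unbiased on $\mathcal G$. If $N\le\omega+2$, every unbiased estimator has infinite mean-squared error (MSE) at every $w\in\mathcal K$.*

*For chordal graphs $d=\omega-1$, so a finite-variance unbiased estimator exists if and only if $N\ge\omega+3$.*

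*Proof.* (a) We construct a motion of the points $x_k$ that changes each $T_e$ at a prescribed rate, and take its divergence.

Order the nodes so that each node $k$ has a set $\mathcal P_k$ of at most $d$ earlier neighbors. If $\mathcal P_k\ne\emptyset$, write the projection of $x_k$ onto the affine hull of these neighbors as $\sum_j\beta_{kj}x_j$, with $\sum_j\beta_{kj}=1$. Let $r_k$ be the residual. The gradient $h_{kj}=\nabla_{x_k}\beta_{kj}$ does not depend on $x_k$, is orthogonal to $r_k$, and satisfies
$$\|h_{kj}\|=1/\mathrm{dist}\big(x_j,\mathrm{aff}\{x_l:l\in\mathcal P_k\setminus\{j\}\}\big).$$
It is zero if $|\mathcal P_k|=1$. The vectors $y_{kj}=\beta_{kj}r_k/\|r_k\|^2-h_{kj}$ satisfy $\langle x_k-x_l,y_{kj}\rangle=\delta_{jl}$ for $j,l\in\mathcal P_k$.

Given $c\in\mathbb R^s$, define recursively
$$a_{kj}=c_{kj}+\langle x_k-x_j,u_j\rangle,\qquad u_k=\sum_{j\in\mathcal P_k}a_{kj}y_{kj}.$$
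Then $u_1=0$, each $u_k$ depends only on $x_1,\dots,x_k$, and
$$\langle x_k-x_j,u_k-u_j\rangle=c_{kj}\quad\text{for every edge}.\tag{11}$$
Define $\hat w$ by the following expression, which is linear in $c$:
$$c^T\hat w=\sum_k\mathrm{div}_{x_k}u_k=\sum_k\sum_{j\in\mathcal P_k}\left[\frac{(N-|\mathcal P_k|-1)a_{kj}\beta_{kj}}{\|r_k\|^2}+\langle y_{kj},u_j\rangle\right].\tag{12}$$
All these quantities are translation invariant. We may thus translate the points at random so that their joint density on $\mathbb R^{MN}$ is proportional to $\exp(-w^TT/2-\|x_1\|^2/2)$.

We first bound the moments. Assume $|c_e|\le1$ for all $e$, and put
$$\Lambda=1+\max_{i,j}\|x_i-x_j\|,\qquad \phi_k=1+1/\|r_k\|,\qquad \psi_{kj}=1+\|h_{kj}\|.$$
Since $\beta_{kj}=1+\langle h_{kj},x_k-x_j\rangle$, we have $|\beta_{kj}|\le\Lambda\psi_{kj}$. Therefore
$$\|u_k\|\le\Lambda^2\phi_k\sum_{j\in\mathcal P_k}\psi_{kj}(1+\|u_j\|),$$
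and $|\mathrm{div}_{x_k}u_k|$ is at most $(N+1)\phi_k$ times the same expression. Unrolling the recursion bounds both by $(N+1)\Lambda^{2M}$ times a finite sum, over paths $k_0<\dots<k_\ell=k$, of the products
$$\psi_{k_1k_0}\cdot\prod_{i=1}^{\ell-1}\big(\phi_{k_i}\psi_{k_{i+1}k_i}\big)\cdot\phi_{k_\ell}^2 .\tag{13}$$

Number the groups in (13) by $0,\dots,\ell$. Group $i$ has at most two factors of the form $1+1/\mathrm{dist}(x_{k_i},\mathcal A)$, where $\mathcal A$ is an affine space of dimension at most $d-1$ that does not depend on $x_{k_i}$. The earlier groups involve only nodes that precede $k_i$.

Bound the density, times any power of $\Lambda$, by a multiple of $\prod_ke^{-t\|x_k\|^2}$ with $t>0$. Integrate the $\tau$th power of (13) over $x_{k_\ell},\dots,x_{k_0}$, in this order. Each step involves only one remaining group. By the Cauchy–Schwarz inequality, it contributes at most
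$$\sup_{\dim\mathcal A\le d-1}\int_{\mathbb R^N}\big(1+1/\mathrm{dist}(x,\mathcal A)\big)^{2\tau}e^{-t\|x\|^2}dx,$$
which is finite when $2\tau<N-d+1$. This gives first moments for $N\ge d+2$ and second moments for $N\ge d+4$.

For unbiasedness, integrate by parts in $x_k$ with the other points fixed. The field $u_k$ is smooth outside an affine space of codimension at least three, and it is $O(1/\|r_k\|)$ near that space. The boundary term on a shrinking tube therefore vanishes. By Fubini's theorem and (11),
$$\mathbb E[c^T\hat w]=\sum_k\mathbb E\Big\langle u_k,\sum_{j\sim k}w_{kj}(x_k-x_j)\Big\rangle=c^Tw .$$

(b) Suppose that an unbiased estimator exists and that some nonzero polynomial $p$ satisfies $p(T)\equiv0$. Take $p$ of least degree. Applying (2) to $f=p\,\partial_ep$ in the direction $e$ gives $\mathbb E[(\partial_ep(T))^2]=0$. By minimality, all $\partial_ep$ vanish. Then $p$ is a nonzero constant, which is impossible. Thus the $T_e$ are algebraically independent.

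The $T_e$ of a subgraph with $n'$ nodes are polynomials in $N(n'-1)$ variables, so it has at most $N(n'-1)$ edges. Taking a subgraph of minimum degree $d$ gives $N>d/2$.

Next, take a clique of size $\omega$, and let $W$ be the Gram matrix of the $\omega-1$ differences between its points and one fixed point of it. This matrix is a linear bijective function of the $T_e$ of the clique. Choose $c$ so that shifting $T$ by $c$ shifts $W$ by $\mathbf e_1\mathbf e_1^T$. For $f=[(W+tI)^{-1}]_{11}$, we have $c^T\nabla f=-f^2$. Hence (2) gives $2\mathbb Ef^2=\mathbb E[\epsilon f]$, and so $\mathbb E\epsilon^2\ge4\mathbb Ef^2$.

As $t\downarrow0$, $1/f$ decreases to the squared distance of the first difference from the span of the others. This is a multiple of a $\chi^2_{N-\omega+2}$ variable, or zero if $N\le\omega-2$. Its inverse is square integrable only if $N-\omega+2\ge5$. ∎

### E. Attainability of the Bound

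**Theorem 3 (Matching Upper Bound).** *There is a universal constant $C_0$ such that, for every connected graph, the MVUE exists and satisfies the stated bound in each of the following cases.*

*(a) If $w\in\mathcal K$ and $N\ge C_0v\log M$, then*
$$B_+\preceq B_\star\preceq B_++C_0(v/N)^2B_1 .$$

*(b) If $w>0$ and $N\ge C_0\kappa$, then*
$$B_+\preceq B_\star\preceq B_++C_0(\kappa/N)^2B_1 .$$

We use the following published facts, in which $z$ is a standard Gaussian vector.

- **F.1** [18, Sec. 1.3]. Let $u(z)$ be a vector field with finite Sobolev norm $\|u\|_{1,2}^2=\mathbb E\|u\|^2+\mathbb E\|\nabla u\|^2$, and let $\delta(u)=\langle z,u\rangle-\mathrm{div}\,u$. Then $\mathbb E\delta(u)^2\le\|u\|_{1,2}^2$, and $\mathbb E[\delta(u)f]=\mathbb E\langle u,\nabla f\rangle$ for smooth compactly supported $f$.
- **F.2** [19, Ch. 5]. A polynomial $p(z)$ of degree at most $k$ satisfies $(\mathbb Ep^4)^{1/2}\le3^k\mathbb Ep^2$. Its Hermite expansion also gives $\mathbb E\|\nabla p\|^2\le k\,\mathbb Ep^2$.
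- **F.3** [20, Thm. 8]. A nonzero polynomial $p(z)$ of degree at most $k$ satisfies $\Pr(|p|^{1/k}\le t)\le Ct/\mathbb E|p|^{1/k}$.
- **F.4** [21, Thm. 3.6]. For independent random symmetric matrices $J_n$ and $\theta>0$, $\Pr(\lambda_{\max}(\sum J_n)\ge t)\le e^{-\theta t}\,\mathrm{Tr}\exp(\sum\log\mathbb Ee^{\theta J_n})$.
- **F.5** [22, Prop. 10.4]. The smallest singular value $\sigma$ of a standard Gaussian $r\times N$ matrix, $N\ge r+4$, satisfies $\Pr\big(\sigma^{-1}\ge te\sqrt N/(N-r+1)\big)\le t^{-(N-r+1)}$ for $t\ge1$.

The proof also needs two lemmas on random linear systems.

**Lemma 4.** *Let $J=\sum_iz_iJ_i$, with fixed matrices $J_i$, satisfy $\mathbb EJJ^T\preceq NI$ and $\mathbb EJ^TJ\preceq NI$. Suppose that $\lambda=\lambda_{\min}(JJ^T)$ satisfies $\mathbb E\lambda^{-4}\le CN^{-4}$. If the entries of $\xi(z)$ are polynomials of degree at most four, then*
$$\|J^\dagger\xi\|_{1,2}^2\le\frac CN\,\mathbb E\|\xi\|^2 .$$

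*Proof.* Put $\Gamma_t=JJ^T+tI$ and $y_t=J^T\Gamma_t^{-1}\xi$. Then $\|y_t\|^2\le\|\xi\|^2/\lambda$, and
$$\partial_iy_t=(I-J^T\Gamma_t^{-1}J)J_i^T\Gamma_t^{-1}\xi-J^T\Gamma_t^{-1}J_iy_t+J^T\Gamma_t^{-1}\partial_i\xi .$$
Both $\sum J_iJ_i^T$ and $\sum J_i^TJ_i$ are at most $NI$, so
$$\|\nabla y_t\|^2\le6N\lambda^{-2}\|\xi\|^2+3\lambda^{-1}\|\nabla\xi\|^2 .$$
Apply the Cauchy–Schwarz inequality and F.2 to each entry of $\xi$ and $\nabla\xi$. Then let $t\downarrow0$ by dominated convergence. ∎

The matrix in the next lemma also defines the score matching equations [23].

**Lemma 5.** *Let $\Gamma_{ab}=\langle E_aZ,E_bZ\rangle$. If $N\ge C_0v\log M$, with $C_0$ large enough, then $\mathbb E\lambda_{\min}(\Gamma)^{-4}\le CN^{-4}$.*

*Proof.* Write $\Gamma=\sum_n\Gamma_n$, where $[\Gamma_n]_{ab}=z_n^TE_aE_bz_n$ and $z_n$ is the $n$th column of $Z$. The summands are independent and positive semi-definite, with mean $I$. For $A\in\mathcal L$, we have $\sum_b\mathrm{Var}(z^TAE_bz)\le2v\|A\|^2$. Thus $\mathbb E(\Gamma_1-I)^2\preceq2vI$, and
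$$\mathbb Ee^{-\theta\Gamma_1}\preceq(1-\theta+\tfrac32v\theta^2)I .$$
Applying F.4 to the matrices $-\Gamma_n$ with $\theta=1/(6v)$ gives
$$\Pr(\lambda_{\min}(\Gamma)\le N/2)\le s\,e^{-N/(24v)}.\tag{14}$$
It remains to control very small eigenvalues. We show that $O(v)$ fresh columns remove a fixed fraction of them.

*One block.* Fix a subspace $\mathcal W\subset\mathbb R^s$ of dimension $k\ge1$, with projection $\Pi$. Let $\bar\Gamma$ be the average of $\lceil64v\rceil$ summands, so that $\mathbb E\|\Pi(\bar\Gamma-I)\|^2\le k/32$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of its compression to $\mathcal W$. Put
$$\mu=\min\{1,\lambda_{\lceil k/2\rceil}\},\qquad\beta=1+2\|\Pi\bar\Gamma\|/\sqrt k,\qquad\zeta=\mu/\beta .$$
Note that $\mathbb E\beta\le4$.

Let $\ell=\lceil3k/4\rceil$, and let $p$ be the $\ell$th elementary symmetric function of the $\lambda_i$. It is a polynomial of degree $2\ell$ in the block. By Markov's inequality, with probability at least $1/2$, at least $\ell$ of the $\lambda_i$ are at least $1/2$. Hence $\mathbb Ep^{1/(2\ell)}\ge2^{-3/2}$.

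On the other hand, if $\mu<1$, every product of $\ell$ eigenvalues has at least $\ell/3$ factors that are at most $\mu$. Also, $\prod_i(1+\lambda_i)\le\beta^k$. Therefore $p\le(2\beta)^k\mu^{\ell/3}$ in all cases, which gives $p^{1/(2\ell)}\le2\beta\zeta^{1/6}$. By F.3,
$$\Pr(\zeta\le t)\le\Pr(\beta>t^{-1/12})+\Pr(p^{1/(2\ell)}\le2t^{1/12})\le Ct^{1/12}.$$
Among 204 independent blocks, the one with the largest $\zeta$ thus satisfies $\mathbb E\zeta^{-16}\le C$.

*One round.* Suppose that the sum $\Gamma'$ of the summands used so far satisfies $\Gamma'\succeq t(I-\Pi)$, with $0<t\le1$. Let $\mathcal W_2\subset\mathcal W$ be spanned by the top $\lceil k/2\rceil$ eigenvectors of the compression. At most $k/4$ singular values of $\Pi\bar\Gamma$ exceed $\beta$. Hence $\|\Pi\bar\Gamma y\|\le\beta\|y\|$ on a subspace $\mathcal W_1$ of codimension at most $k/4$ in $\mathcal W^\perp$.

Write $|y|^2=y^T\bar\Gamma y$. For $y=y_1+y_2\in\mathcal W_1\oplus\mathcal W_2$,
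$$|y_2|^2=y_2^T\bar\Gamma y-y_2^T\bar\Gamma y_1\le|y_2|\big(|y|+\beta\|y_1\|/\sqrt\mu\big).$$
It follows that $\mu\|y_2\|\le|y|+\beta\|y_1\|$, and so $\zeta^2\|y\|^2\le5(|y|^2+\|y_1\|^2)$. By the Courant–Fischer theorem, $\Gamma'+\bar\Gamma$ has at most $3k/4$ eigenvalues below $t\zeta^2/5$. The same holds after adding all 204 blocks in full. The corresponding eigenvectors span the next $\mathcal W$.

*Iteration.* Start with $\Gamma'=0$, $\mathcal W=\mathbb R^s$, and $t=1$. After at most $1+\log_{4/3}s$ rounds, $\mathcal W=\{0\}$. This uses at most $Cv\log M$ columns and gives $\lambda_{\min}(\Gamma)\ge\prod_j(\zeta_j^2/5)$. Conditioning round by round, we get $\mathbb E\lambda_{\min}(\Gamma)^{-8}\le M^C$. With (14) and the Cauchy–Schwarz inequality,
$$\mathbb E\lambda_{\min}(\Gamma)^{-4}\le16N^{-4}+M^Ce^{-N/(48v)} .$$
Since $N^4\le M^4(N/v)^4$, the last term is at most $CN^{-4}$ when $C_0$ is large. ∎

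*Proof of Theorem 3.* By Lemma 2, $N\ge d+4$ and $N\ge v$ in both cases. The MVUE exists by Theorem 2, and the lower bound is Theorem 1. Put $\gamma=v$ in case (a) and $\gamma=\kappa$ in case (b). Fix $c$, and let $\epsilon_\star=c^T(\hat w_\star-w)$.

Suppose that a field $u(Z)\in\mathbb R^{m\times N}$ with $\|u\|_{1,2}<\infty$ satisfies
$$P(uZ^T)=A\quad\text{almost surely}.\tag{15}$$
The derivative of $PS$ along $u$ is then $2A/N$. Comparing F.1 with (6) gives
$$\epsilon_\star=-\mathbb E[\delta(u)\mid T].\tag{16}$$
We construct $u=u_0+u_1$, where $\delta(u_0)$ is close to $\mathcal H$ and $u_1$ is small.

*Step 1: An approximate solution.* Let $\{F_\mu\}$ be an orthonormal basis of all symmetric matrices. Define the linear function of $S$
$$D=-P(AS)+A(PS)-P\big(A(PS)\big)=:\sum_\mu S_\mu D_\mu .$$
It is chosen so that
$$PD=-P(AS),\qquad\langle D,S\rangle=-q .\tag{17}$$
The second identity holds because $\langle AS,PS\rangle=\langle A(PS),S\rangle$. In the basis $E_a$,
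$$D=\sum_a\Big[-\langle\mathrm{sym}(AE_a),S\rangle E_a+\langle E_a,S\rangle\Big(AE_a-\sum_bK_{ab}E_b\Big)\Big].$$
The two parts take values in $\mathcal L$ and $\mathcal L^\perp$, respectively, so
$$\sum_\mu\|D_\mu\|^2\le2\sum_a\|AE_a\|^2\le2v\|A\|^2.\tag{18}$$
With $\tilde A=\sum_aE_aAE_a$, the same expansion gives
$$\Xi:=\sum_\mu F_\mu D_\mu=\tfrac12\tilde A-\tfrac12AV-\hat K,$$
$$\Xi':=\sum_\mu D_\mu F_\mu=AV-\tfrac12VA-\tfrac12\tilde A-\hat K .$$
We have $\|\tilde A\|^2=\sum_a\langle E_a\tilde A,AE_a\rangle\le v\|\tilde A\|\|A\|$. Together with (5), this shows
$$\max\{\|\Xi\|,\|\Xi'\|\}\le3v\|A\|.\tag{19}$$

Set $A'=-P\,\mathbb E[DS]=-\frac2NP\Xi'$ and $u_0=\frac1N(A+A'+D)Z$. By (17),
$$\eta:=A-P(u_0Z^T)=-P(A'S)-P(DS-\mathbb E[DS]).$$
Since $\nabla_ZS_\mu=2F_\mu Z/N$, we also have
$$\delta(u_0)=\Big[\langle A+A',S\rangle-q-\tfrac2N\mathrm{Tr}\,\Xi\Big]-\tfrac2N\langle\Xi,S\rangle.\tag{20}$$
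The bracket belongs to $\mathcal H$. By (19), the last term has second moment at most $72v^2\|A\|^2/N^3$.

*Step 2: The residual.* Let $G_k\in\mathcal L$ be a finite family such that
$$\sum_kG_k^2\preceq\gamma I,\qquad\sum_k\langle G_k,F\rangle^2\le\gamma\|F\|^2\quad\text{for all matrices }F.\tag{21}$$
We claim that
$$\sum_k\mathbb E\langle G_k,\eta\rangle^2\le\frac{C\gamma v}{N^2}\|A\|^2.\tag{22}$$
For the linear part, $\sum_k\mathbb E\langle G_k,A'S\rangle^2\le2\gamma\|A'\|^2/N\le72\gamma v^2\|A\|^2/N^3$.

The term $\langle G_k,DS\rangle$ is a quadratic form in $S$ with coefficients $\Phi^k_{\mu\nu}=\langle D_\mu^TG_k,F_\nu\rangle$. By (18) and (21), $\sum_k\|\Phi^k\|^2\le2\gamma v\|A\|^2$. Moreover,
$$\hat\Phi^k=\tfrac12\Xi'^TG_k+\tfrac12\sum_\mu F_\mu G_kD_\mu .$$
The map $F\mapsto\sum_\mu F_\mu FD_\mu$ has squared Hilbert–Schmidt norm $\sum_\mu\|D_\mu\|^2$. The two conditions in (21) therefore give
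$$\sum_k\|\hat\Phi^k\|^2\le\gamma\|\Xi'\|^2+\gamma\sum_\mu\|D_\mu\|^2\le11\gamma v^2\|A\|^2 .$$
Symmetrizing $\Phi^k$ increases neither $\|\Phi^k\|$ nor $\|\hat\Phi^k\|$. Lemma 3 and $N\ge v$ now prove (22).

*Step 3: An exact correction.* We find $u_1$ such that
$$P(u_1Z^T)=\eta,\qquad\|u_1\|_{1,2}^2\le\frac{C\gamma v}{N^3}\|A\|^2.\tag{23}$$

In case (a), let $J$ be the map $u\mapsto(\langle E_aZ,u\rangle)_a$, and let $\xi_a=\langle E_a,\eta\rangle$. Then $JJ^T=\Gamma$, $\mathbb EJJ^T=NI$, and $\mathbb EJ^TJ\preceq vI$. The family $G_a=E_a$ satisfies (21). By Lemmas 4 and 5 and (22), the field $u_1=J^\dagger\xi$ satisfies (23).

In case (b), we solve a small system at each node. Put $\eta_e=g_e^T\eta g_e$. Let $\Sigma_i$ be the one-sample covariance of the differences between node $i$ and its neighbors $j$. By (7), $\Sigma_i^{-1}\preceq2\,\mathrm{diag}(L_{jj})_{j\sim i}$. The matrix with rows $x_i-x_j$ equals $\Sigma_i^{1/2}Z_i$, where $Z_i$ is standard Gaussian, is linear in $Z$, and has at most $\Delta\le N/C_0$ rows. By F.5, Lemma 4 applies to $J=Z_i$. Define
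$$\xi_i=\Sigma_i^{-1/2}(\eta_{ij})_{j\sim i},\qquad y_i=\tfrac12Z_i^\dagger\xi_i .$$
Then $\langle x_i-x_j,y_i\rangle=\eta_{ij}/2$ for every $j\sim i$.

Let $\Upsilon$ have rows $y_i$, and put $u_1=O^TL\Upsilon$. Since $g_e^Tu_1=b_e^T\Upsilon$,
$$g_e^Tu_1Z^Tg_e=\langle y_i-y_j,x_i-x_j\rangle=\eta_e ,$$
which is the first part of (23). Also, $\|u_1\|^2=\mathrm{Tr}(\Upsilon^TL\Upsilon)\le2\sum_iL_{ii}\|y_i\|^2$, and the same holds for each partial derivative. By Lemma 4,
$$\|u_1\|_{1,2}^2\le\frac CN\sum_iL_{ii}\,\mathbb E\|\xi_i\|^2\le\frac CN\sum_e\mathbb E\langle G_e,\eta\rangle^2,$$
where $G_e=\sqrt{L_{ii}L_{jj}}\,g_eg_e^T$. This family satisfies the first condition in (21) by (8). It satisfies the second because $\langle G_e,F\rangle^2\le\|FG_e\|^2$. Hence (22) gives (23).

*Step 4: Conclusion.* The field $u=u_0+u_1$ satisfies (15). The elements of $\mathcal H$ are functions of $T$, and conditional expectation is a contraction in $L^2$. By (16), (20), (23), and F.1,
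$$\mathrm{dist}^2(\epsilon_\star,\mathcal H)\le\frac{C\gamma v}{N^3}\|A\|^2 .$$
Substitute this in (10), and use $v\le\gamma$ and $c^TB_1c=2\|A\|^2/N$. ∎

### F. Sparse Graphs with Unknown Support

We now turn to the setting of [1, Thm. 2], in which only the number of edges is known. Let $\Theta_s\subset\mathbb R^{M(M-1)/2}$ be the set of nonnegative weight vectors of connected graphs with exactly $s$ edges. Unbiasedness is required on all of $\Theta_s$.

**Theorem 4 (Bound for an Unknown Support).** *Let $w^0\in\Theta_s$, and let $B_+$ be computed at $w^0$ on its support $\mathcal E$.*

*(a) At $w^0$, the error covariance on $\mathcal E$ of any unbiased estimator is at least $B_+$. Its total MSE is at least $\mathrm{Tr}\,B_+>\mathrm{Tr}\,B_1$.*

*(b) If $N\le\min\{M-2,s-M\}$, no unbiased estimator exists. If $N\ge M+3$, one with finite covariance exists.*

*(c) For fixed $w^0$ and $N\to\infty$, there are unbiased estimators whose error covariance on $\mathcal E$ at $w^0$ is $B_++O(N^{-3})$, and whose total MSE at $w^0$ is $\mathrm{Tr}\,B_++O(N^{-3})$. These estimators and the implied constants depend on $w^0$.*

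*Proof.* (a) The coordinates in $\mathcal E$ form an estimator that is unbiased on the true graph, so Theorem 1 applies.

(b) The second claim is Theorem 2 for the complete graph, whose cone $\mathcal K$ contains $\Theta_s$.

For the first claim, choose $N+2$ nodes, and let $W$ be the Gram matrix of the $N+1$ differences from one of them. Then $p=\det W$ is a homogeneous polynomial of degree $N+1$ in the squared distances. It vanishes identically on the data, because the points lie in $\mathbb R^N$.

Let $w^1$ be the weight vector of a spanning tree with unit weights. Each monomial $f$ of $p$ involves at most $N+1$ edges. Since $(M-1)+(N+1)\le s$, some graph with $s$ edges contains both the tree and these edges. The cone $\mathcal K$ of that graph contains $w^1$. If $\hat w$ is unbiased on $\Theta_s$, Lemma 1 gives
$$\mathbb E_{w^1}[(\hat w_e-w_e^1)f(T)]=-2\,\mathbb E_{w^1}[\partial_ef(T)]$$
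for every pair $e$. For pairs outside that graph, use $c=0$.

Summing over the monomials gives $\mathbb E_{w^1}[\nabla p(T)]=0$. However, the derivative of $\det W$ with respect to $W_{11}$ is the Gram determinant of $N$ vectors in $\mathbb R^N$, which is almost surely positive. This is a contradiction.

(c) We use a product that vanishes on all other supports, as is done for the sparse signal-in-noise model in [13]. Whiten at $w^0$, and parametrize all weight vectors by $\Omega=O^TL(w)O-I$. Given $c\in\mathbb R^{M(M-1)/2}$, define $A$ from its restriction $c_{\mathcal E}$. Consider the following polynomials in $\Omega$:
$$\pi_0=c^Tw^0+\langle A,\Omega\rangle+\mathrm{Tr}(A(P\Omega)^2)-\mathrm{Tr}(A\Omega^2),$$
$$\pi=c^Tw+(\pi_0-c^Tw)\prod_{e\in\mathcal E}\big[1-(1-w_e/w_e^0)^2\big].$$
If $w$ is supported on $\mathcal E$, then $\pi_0=c^Tw$. Every other support in $\Theta_s$ misses an edge of $\mathcal E$, and the product vanishes there. Hence $\pi=c^Tw$ on $\Theta_s$. Moreover, $\pi-\pi_0$ has no terms of degree below three.

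The density of $W=ZZ^T$ is proportional to $g(W)e^{-\langle\Omega,W\rangle/2}$, where $g(W)=\det(W)^{(N-M)/2}e^{-\mathrm{Tr}W/2}$. For large $N$, the derivatives of $g$ up to order $\deg\pi$ vanish on the boundary of the positive definite cone. Integration by parts then shows that
$$\hat\theta=\frac{\pi(2\nabla)g}{g}(W)$$
has mean $\pi(\Omega)$. It is linear in $c$ and unbiased for $c^Tw$ on $\Theta_s$.

The following estimates hold at $w^0$ in every fixed $L^p$ norm. We have $S=O(N^{-1/2})$ and, by F.5, $(I+S)^{-1}=O(1)$. Thus
$$2\nabla\log g=(N-M)W^{-1}-I=-\tfrac MNI-S+S^2+O(N^{-3/2}).$$
For $j\ge2$, the $j$th derivatives of $\log g$ are $O(N^{1-j})$. The second derivatives are within $O(N^{-3/2})$ of constants. By the product rule, a term of degree $k$ in $\pi$ contributes $O(N^{-k/2})$ to $\hat\theta$. Keeping the terms of degree at most two, we obtain
$$\hat\theta=\text{const}-\langle A,S\rangle+\mathrm{Tr}(AS^2)+\big[q-\mathrm{Tr}(AS^2)\big]+O(N^{-3/2}).$$
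Hence $\mathrm{dist}^2(\epsilon,\mathcal H)=O(N^{-3})$. By (10), the MSE is $c_{\mathcal E}^TB_+c_{\mathcal E}+O(N^{-3})$. This includes the case $c_{\mathcal E}=0$, where $\epsilon$ is orthogonal to $\mathcal H$ by (6). ∎

## III. Discussion and Special Cases

### A. Order Relation with the Bounds of [1]

Theorem 1 strictly improves $B_1$. For the complete graph, it strictly improves the bound $J_\alpha^{-1}$ of [1, Thm. 1].

Theorem 2 of [1] also states the bound $B_2=U_\alpha^TJ_\alpha^{-1}U_\alpha\succeq B_1$. Its validity depends on where unbiasedness is required.

- If it is required for all connected weighted graphs, then $B_2$ is valid. Theorem 1, applied to the complete graph at the sparse point $w\in\mathcal K$, strictly improves it.
- If it is required only on $\Theta_s$, then Theorem 4(c) shows that $B_2$ fails for large $N$ whenever $B_2\ne B_1$. For example, on a path with three nodes and unit weights, the diagonal entries of $B_2$ equal $3/N$, while $2/N+O(N^{-2})$ is attainable.

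### B. Trees and Complete Graphs

Two cases can be solved exactly, and they provide a check on the theorems.

For a tree, $v=1$ and the variables $w_eT_e$ are independent $\chi_N^2$. The MVUE is $(N-2)/T_e$, and
$$B_\star=\Big(1+\frac4{N-4}\Big)B_1,\qquad B_+=\Big(1+\frac4{N+6}\Big)B_1 .$$
Thus the order $N^{-2}$ of the relative remainder in (1) cannot be improved.

For the complete graph, $v=M/2$ and $4\|K\|^2=(M+1)\|A\|^2+(\mathrm{Tr}A)^2$. The MVUE of $L$ is $(N-M)(XX^T)^\dagger$, and the inverse Wishart moments [24] give
$$c^TB_\star c=\frac{2(N-M)\|A\|^2+2(\mathrm{Tr}A)^2}{(N-M+1)(N-M-2)}.$$
For fixed $M$, this equals $2\|A\|^2/N+8\|K\|^2/N^2+O(N^{-3})$, in agreement with (9). The variances in the two cases are finite from $N=5$ and $N=M+3$, respectively, as Theorem 2 states.

### C. Relationship with the CMLE

The oracle CMLE does not have the property in Theorem 3. On a tree, it equals $N/T_e$ and has bias $2w_e/(N-2)$. In the direction $c_e=1/w_e$, its squared bias is $4m^2/(N-2)^2$, whereas $c^TB_1c=2m/N$. Its MSE matrix can therefore approach the CRB in all directions only if $N\gg M$. For the MVUE, $N\gg1$ suffices.

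## IV. Applications

We measure the looseness of the oracle CRB by the worst-case relative gap
$$\varrho=\lambda_{\max}(B_1^{-1}B_\star)-1 .$$
The choice $c_e=R_e$ gives $A=I$, $\|A\|^2=m$, and $\|K\|^2=s$. Theorems 1 and 3(b) then yield, for $N\ge C_0\kappa$,
$$\frac{4s/m}{N+2+4v}\le\varrho\le\frac{5\kappa}N.\tag{24}$$

### A. Networks of Bounded Degree

Since $R_e\le1/w_e$, we have $\kappa\le2\Delta^2(w_{\max}/w_{\min})^2$. For bounded degrees and comparable weights, $O(1/t)$ samples therefore give an exactly unbiased estimator with covariance at most $(1+t)B_1$, for $0<t\le1$. This number does not depend on the size of the network or on the condition number of $L$.

### B. Regular Networks

Consider a $\Delta$-regular edge-transitive graph with unit weights, such as a cycle, a torus with equal sides, or a hypercube. From $\sum_ew_eR_e=m$, we get $R_e\le2/\Delta$ and $\kappa\le4\Delta$. For $N\ge4C_0\Delta$, inequality (24) gives
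$$\frac{2\Delta}{N+18\Delta}\le\varrho\le\frac{20\Delta}N .$$
The lower bound holds for every $N$, with $\varrho=\infty$ if no finite-variance unbiased estimator exists. Along any sequence of such graphs, the oracle CRB is thus asymptotically attainable if and only if $N/\Delta\to\infty$.

### C. Planar Networks

The LGMRF experiment in [1] uses a planar graph with 100 nodes. Planar graphs have $d\le5$. With a known support, nine samples therefore give an unbiased estimator with finite covariance, for any size and any weights.

Suppose instead that only $s$ is known and that $s\ge2M-2$, as for a triangulation with $M\ge4$. By Theorem 4, at least $M-1$ samples are then necessary, and $M+3$ suffice. Knowing $s$ saves at most four samples compared with having no sparsity information. The oracle CRB does not distinguish between these two situations.

## V. Conclusion

For the LGMRF, we replaced the oracle CRB by a strictly larger closed-form bound and showed that the MVUE attains it up to a second-order relative remainder. The required sample size depends at most logarithmically on the number of nodes for a given $v$, and not at all for bounded degrees and comparable weights. We also located the sample thresholds for unbiased estimation with a known support and, for $s\ge2M-2$, with an unknown one.

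Several questions remain open. We have not optimized $C_0$, and we do not know whether the logarithm in Theorem 3(a) is needed. The exact threshold for non-chordal graphs, and the threshold for an unknown support with $s$ close to $M$, are not determined here. Finally, the MVUE is the conditional expectation of the explicit estimator (12), and we have not given an efficient algorithm for computing it.

## References

[1] M. Halihal, T. Routtenberg, and H. V. Poor, "Cramér–Rao bounds for Laplacian matrix estimation," arXiv:2504.04576, 2025.

[2] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, vol. 11, 2017.

[3] J. Ying, J. V. de M. Cardoso, and D. P. Palomar, "Minimax estimation of Laplacian constrained precision matrices," in *Proc. AISTATS*, 2021.

[4] C. Kjellson, C. Altafini, and E. Tegling, "Fast graph Laplacian estimation using effective resistance," arXiv:2609.23668, 2026.

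[5] E. Pavez, "Laplacian constrained precision matrix estimation: Existence and high dimensional consistency," in *Proc. AISTATS*, 2022.

[6] A. Wiesel, Y. C. Eldar, and A. O. Hero, "Covariance estimation in decomposable Gaussian graphical models," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[7] E. Ben-David, "Sharp lower and upper bounds for the Gaussian rank of a graph," *J. Multivariate Anal.*, vol. 139, 2015.

[8] E. Gross and S. Sullivant, "The maximum likelihood threshold of a graph," *Bernoulli*, vol. 24, 2018.

[9] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[10] H. Do and A. Lozano, "Cramér–Rao bound for arbitrarily constrained sets," arXiv:2601.19539, 2026.

[11] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

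[12] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, 1949.

[13] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] I. Nourdin and D. Nualart, "Fisher information and the fourth moment theorem," arXiv:1312.5841, 2013.

[15] R. Herry, D. Malicet, and G. Poly, "Superconvergence phenomenon in Wiener chaoses," *Ann. Probab.*, vol. 52, 2024.

[16] A. Eskenazis and L. Gavalakis, "On the entropy and information of Gaussian mixtures," arXiv:2308.15997, 2023.

[17] H. M. Hudson, "A natural identity for exponential families with applications in multiparameter estimation," *Ann. Statist.*, vol. 6, 1978.

[18] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

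[20] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[22] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, 2011.

[23] P. G. M. Forbes and S. Lauritzen, "Linear estimating equations for exponential families with application to Gaussian linear concentration models," *Linear Algebra Appl.*, vol. 473, 2015.

[24] D. von Rosen, "Moments for the inverted Wishart distribution," *Scand. J. Statist.*, vol. 15, 1988.
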